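\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks

\title{The Exact Erasure Threshold of\\ Encoders with Bounded Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many of its connections an encoder can lose at random before communication at a positive rate becomes impossible. The encoder is any Boolean circuit with gates of fan-in at most $D\ge2$. Each edge is erased, that is, delivers $0$, independently with probability $p$. The channel and the decoder are perfect, and the erasure locations are unknown. We first prove that the capacity, for vanishing average block error probability, is positive if and only if $p<p_c=1-1/D$. For $p\ge p_c$, repeating each message bit is asymptotically optimal, including the leading constant. For $p<p_c$ we give bounds on the capacity that are asymptotically tight at both ends of the interval. In particular, the capacity vanishes like $D\ln(1/p_c)/\ln(1/(p_c-p))$. We then show that for $p<p_c$ every positive rate below capacity is achievable, for $k$ message bits, with $O(k\ln k)$ edges and depth $(1+o(1))\ln\ln k/\ln(D(1-p))$. Both the order of the size and the leading constant of the depth are optimal.
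\end{abstract}

\section{Introduction}
A channel code protects a message only after the codeword has been produced. If the encoder is built from unreliable parts, the message meets faults while it has no redundancy at all. The question of this paper is how unreliable those parts may be before no encoder can communicate at a positive rate.

Hachem, Wang, Fragouli and Diggavi \cite{HWFD} introduced a simple model of such faults. Each edge in the graph of the encoder is erased independently with probability $p$, an erased edge delivers $0$, and nobody is told which edges were erased. Their encoders are generator matrices, that is, single layers of XOR gates. They found a sufficient condition for reliable decoding, and left open the design of codes that meet it. They also pointed out an asymmetry of the model: certain zeros, which they call \emph{hard zeros}, can never become ones.

Later work turned to deeper circuits. Yang, Grover and Kar \cite{YGK14,YGK17} obtained positive rates by embedding noisy decoders in a noisy encoder, and Dupraz \emph{et al.} \cite{Dupraz} gave practical designs. There are also quantum counterparts \cite{CM,BY}. These results require the noise to be small, and do not determine how large it may be. For the related problem of computing under von Neumann's symmetric noise \cite{vN}, exact thresholds have been found for formulas \cite{ES03,Unger}, while the standard impossibility bounds for circuits \cite{Feder,ES99} do not match them. We know of no earlier exact noise threshold for encoders.

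We keep the faults of \cite{HWFD} and allow the encoder to be an arbitrary circuit of fan-in $D$. Our first contribution concerns capacity. It is positive exactly when $D(1-p)>1$. When this condition fails, no circuit of any size or depth is asymptotically better than repetition. When it holds, we find the exact asymptotics of the capacity near the threshold and near $p=0$. Our second contribution concerns complexity. Throughout the region of positive capacity, and at every positive rate below capacity, we find the optimal size up to a constant factor and the optimal depth up to a factor $1+o(1)$. A single encoder attains both.

Several of our tools are classical. The number $D(1-p)$, as a limit on the flow of information and on depth, goes back to the arguments of Pippenger \cite{Pip} and Feder \cite{Feder}; see also \cite{Razborov} and the percolation bound of \cite{PW}. The lower bound on size is of the type proved in \cite{GG,YGK17}. Amplification by AND and OR gates is due to Moore and Shannon \cite{MS} and Valiant \cite{Valiant}, and randomly wired bundles come from \cite{vN,DO}. What we add is that hard zeros make the percolation bound attainable, both in noise and in depth, and that path counting can be made sharp enough to give the constants above.

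Section~\ref{sec:form} sets up the model and Section~\ref{sec:res} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} present the converse bounds and the constructions, and Section~\ref{sec:further} treats two variations of the model. The proofs are completed in Appendices~\ref{app:conv} and~\ref{app:ach}. Appendix~\ref{app:supp} contains the supporting estimates.

\section{Problem Formulation}\label{sec:form}
Fix an integer $D\ge2$ and $p\in(0,1)$, and write
\[
s=1-p,\qquad \lambda=Ds,\qquad p_c=1-1/D .
\]
Thus $p<p_c$ means $\lambda>1$. The message $m$ is uniform on $\{0,1\}^k$ and the received word is $r\in\{0,1\}^n$. Entropies are in bits. Unless $p$ is varying, constants in $O(\cdot)$ may depend on $D$, $p$ and the rate.

\subsection{Error Model}
An \emph{encoder} is a finite directed acyclic graph, with parallel edges allowed. It has $k$ \emph{inputs}, which hold the message bits and have no incoming edges. Every other node is a \emph{gate}. A gate has at most $D$ incoming edges and computes an arbitrary Boolean function of the bits they deliver; with no incoming edges it is a constant. The word $r$ consists of the values of $n$ distinct gates, the \emph{outputs}. Any node, including an output, may have any number of outgoing edges. The \emph{size} is the number of edges, and the \emph{depth} is the largest number of edges on a path.

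Each edge is \emph{erased} with probability $p$, independently of the other edges and of $m$. An erased edge delivers $0$. Any other edge is \emph{open} and delivers the value of its tail. The decoder is a function of $r$, and $P_e$ is the probability that it does not return $m$. The design may depend on $p$.

\begin{definition}[Capacity]
A rate $R>0$ is \emph{achievable} if some sequence of encoders and decoders has $k\to\infty$, $\liminf k/n\ge R$ and $P_e\to0$. The capacity $C=C_D(p)$ is the supremum of the achievable rates, and is $0$ if there are none.
\end{definition}

A generator matrix of column degree at most $D$ is an encoder of depth one. So is the \emph{$j$-fold repetition encoder}, which has $j$ outputs per message bit, each the OR of $D$ parallel edges from that bit.

\begin{remark}
Without a bound on the fan-in, one OR of many parallel edges per message bit would achieve rate $1$. With a bound on the fan-out of the inputs, the error could not vanish.
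\end{remark}

\subsection{A Notion of Signal}
Near the threshold, a gate far from the inputs is usually cut off from all of them, so it cannot hold a correct value with high probability. We therefore ask for less.

\begin{definition}[Signal]
A random bit $X$ is an \emph{$(a,b)$-signal} for a bit $x$ if $\Pr\{X=1\}\le a$ when $x=0$, and $\Pr\{X=1\}\ge b$ when $x=1$.
\end{definition}

The case $a=0$ is a hard zero. The quality of a signal will be measured by the ratio $a/b$, and $b$ itself may be small.

If $D$ independent bits are each $1$ with probability $a$, an OR gate reading them outputs $1$ with probability
\[
g(a)=1-(1-sa)^D .
\]
Let $g^t$ be the $t$-th iterate of $g$, and put $\theta_\ell=g^\ell(1)$. This sequence decreases to the largest fixed point $\theta$ of $g$, which is positive exactly when $\lambda>1$.

We also need two quantities attached to the Z-channel, which never alters a $0$:
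\begin{align*}
Z(t)&=\log_2\big(1+t(1-t)^{(1-t)/t}\big),\\
J(\xi)&=\tfrac12\big[(1+\xi)\log_2(1+\xi)-\xi\log_2\xi\big].
\end{align*}
Here $Z(t)$ is the capacity when a $1$ survives with probability $t$. The number $J(\xi)$ is the conditional entropy of a uniform input given the output, when a $1$ is lost with probability $\xi$.

\section{Main Results}\label{sec:res}
We first ask which rates are achievable with unlimited resources, and then which resources are needed to achieve them.

\subsection{Main Result: Capacity}

\begin{theorem}\label{thm:thr}
The capacity $C_D(p)$ is positive if and only if $p<p_c$. More precisely:
\begin{enumerate}[(i)]
\item If $p<p_c$, then for every integer $j\ge0$,
\begin{equation}\label{eq:bounds}
\frac{1}{j+J(p^{Dj})/Z(\theta)}\le C_D(p)\le Z(1-p^D).
\end{equation}
\item If $p\ge p_c$, then every sequence of encoders with $k\to\infty$ and $P_e\to0$ has
\begin{equation}\label{eq:rep}
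n\ge(1-o(1))\,\frac{k\ln k}{D\ln(1/p)},
\end{equation}
and repetition encoders attain this bound. If $n=O(k)$, then $P_e\to1$.
\end{enumerate}
\end{theorem}

For $j=0$ the lower bound is $Z(\theta)$, which vanishes linearly at the threshold. The capacity itself vanishes much more slowly.

\begin{theorem}\label{thm:asym}
For fixed $D$,
\begin{align}
C_D(p)&\sim\frac{D\ln(1/p_c)}{\ln\big(1/(p_c-p)\big)}&&\text{as }p\uparrow p_c,\label{eq:crit}\\
1-C_D(p)&\sim\frac D2\,p^D\log_2\frac1p&&\text{as }p\downarrow0.\label{eq:small}
\end{align}
\end{theorem}

The logarithm in \eqref{eq:crit} has a simple explanation. Near the threshold, outputs that lie deep in the circuit carry only $O(p_c-p)$ bits each. It is then best to repeat the message until the fraction of lost bits is about $p_c-p$, and to use coding only for those bits.

\subsection{Main Result: Encoder Complexity}

\begin{theorem}\label{thm:depth}
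Let $p<p_c$ and $0<R<C_D(p)$.
\begin{enumerate}[(i)]
\item Every sequence of encoders with $k\to\infty$, $k/n\ge R$ and $P_e\to0$ has size at least $(1-o(1))k\ln k/\ln(1/p)$ and depth at least $\log_\lambda\ln k-O(1)$.
\item For every large $k$ there is an encoder with $k/n\ge R$, size $O(k\ln k)$ and depth
\[
(1+o(1))\log_\lambda\ln k,
\]
together with a decoder that runs in time $k^{1+o(1)}$ and has $P_e=O(k^{-2})$.
\end{enumerate}
\end{theorem}

The leading term of the depth does not depend on the rate. It equals the depth at which a single output can first be reached by $\ln k$ open paths from the inputs, in expectation. All the work of computing parities and suppressing faults fits into the lower-order term.

\subsection{Discussion: Comparing the Two Regimes}
For two-input gates the threshold is $1/2$, and $\theta=(1-2p)/(1-p)^2$. At $p=0.1$, taking $j=1$ in \eqref{eq:bounds} gives $0.959<C<0.960$. At $p=0.49$, taking $j=3$ gives $C>0.23$. At $p=0.5$ the capacity is zero.

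Both regimes are governed by $\lambda$. A typical message bit needs order $\ln k$ open paths to the outputs, or else some bit is likely to be cut off. One more layer multiplies the expected number of open paths into an output by at most $\lambda$. If $\lambda\le1$, depth does not help and one layer is optimal. If $\lambda>1$, it helps at exactly this exponential rate.

We do not obtain a formula for $C_D(p)$ at intermediate values of $p$, nor the best constant in the size. The encoders of Theorem~\ref{thm:depth} are partly wired at random and are not explicit.

\section{Converse Bounds}\label{sec:conv}
\subsection{Hidden Inputs}
If no open path leads from an input to an output, the decoder can only guess that input. The first two bounds below count such inputs. The third counts inputs that have no \emph{short} open path, since they must share the few outputs that are reached by a long one. The fourth looks only at the edges into the outputs.

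\begin{lemma}\label{lem:conv}
Let $\mu=\max\{1,\lambda\}$. For every encoder of size $S$ and depth $d\ge1$, every decoder, every $\delta\in(0,1)$ and every integer $\ell\ge1$,
\begin{align}
1-P_e&\le\exp\big(-\tfrac k2\,p^{S/k}\big),\label{eq:c1}\\
1-P_e&\le\frac{nD\mu^{d-1}\ln(1/p)}{(1-\delta)k\ln k}+e^{-k^\delta/2},\label{eq:c2}\\
1+kP_e&\ge k\,p^{D\mu^{\ell-1}n/k}-n\theta_\ell,\label{eq:c3}\\
1+kP_e&\ge k-nZ(1-p^D).\label{eq:c4}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:conv}.

\subsection{Proofs of the Converse Statements}
If $p\ge p_c$, then $\mu=1$, and the depth disappears from \eqref{eq:c2}. Letting $k\to\infty$ and then $\delta\to0$ gives \eqref{eq:rep}. The same inequality gives $P_e\to1$ when $n=O(k)$. The $j$-fold repetition encoder has $P_e\le kp^{Dj}$, so the choice
\[
j=\left\lceil\frac{\ln k+\ln\ln k}{D\ln(1/p)}\right\rceil
\]
attains \eqref{eq:rep}. This proves Theorem~\ref{thm:thr}(ii).

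The upper bound in \eqref{eq:bounds} follows from \eqref{eq:c4}. Theorem~\ref{thm:depth}(i) follows from \eqref{eq:c1}, and from \eqref{eq:c2} with $\delta=1/2$, which forces $\lambda^{d}=\Omega(\ln k)$. Finally, if $\lambda>1$ and $C>0$, applying \eqref{eq:c3} to rates approaching $C$ gives
\begin{equation}\label{eq:implicit}
C\,p^{D\lambda^{\ell-1}/C}\le\theta_\ell\qquad\text{for all }\ell\ge1 .
\end{equation}
Appendix~\ref{app:supp} derives Theorem~\ref{thm:asym} from \eqref{eq:bounds} and \eqref{eq:implicit}.

\section{Constructions}\label{sec:ach}
In this section $\lambda>1$, and
\[
\beta=\frac{\lambda-1}{2\lambda-1}\in\big(0,\tfrac12\big).
\]
A \emph{formula} is a tree of gates, all of whose edges are subject to erasure. A formula of depth $d$ has size $O(D^d)$. Separate copies of a formula are independent, given the values of the nodes that they read.

\subsection{Computing with Signals}
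OR gates can strengthen a weak signal at almost no cost in quality.

\begin{lemma}[Amplification]\label{lem:amp}
Let $0<b\le1$ and $t=\lceil\log_\lambda(1/b)\rceil$. A full $D$-ary tree of OR gates of depth $t$, fed with independent $(a,b)$-signals for $x$, outputs a $(\lambda a/b,\beta)$-signal for $x$.
\end{lemma}
\begin{IEEEproof}
The output probability is monotone in the input probabilities. By Lemma~\ref{lem:g}(a), $g^t(a)\le\lambda^ta\le\lambda a/b$ and $g^t(b)\ge\beta$.
\end{IEEEproof}

An AND of two independent signals does the opposite: it weakens the signal, but squares the ratio $a/b$. Alternating the two operations removes false ones, including those created when the edge into a NOT gate is erased. This works however close $\lambda$ is to $1$.

\begin{lemma}\label{lem:gad}
There is a constant $\alpha\in(0,\beta/4)$ such that:
\begin{enumerate}[(a)]
\item A fixed formula that reads a bit $x$ outputs an $(\alpha,\beta)$-signal for $\neg x$.
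\item For $\circ\in\{\wedge,\vee\}$, a fixed formula whose leaves receive independent $(2\alpha,\beta/2)$-signals, some for $x$ and the others for $y$, outputs an $(\alpha,\beta)$-signal for $x\circ y$.
\item For $j\ge1$, a formula of depth $O(j)$ whose leaves receive independent $(2\alpha,\beta/2)$-signals for $x$ outputs a $(2^{-2^j},\beta)$-signal for $x$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sim}
Let $f$ be a Boolean function that has a fault-free circuit of two-input gates and depth $d\ge1$. Some formula of depth $O(d)$ outputs an $(\alpha,\beta)$-signal for $f(x)$, for every $x$. Moreover, for every $\eta>0$, some formula outputs $1$ with probability within $\eta$ of $\theta f(x)$, for every $x$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:ach}. The second says that a faulty circuit can imitate any perfect encoder followed by a Z-channel.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:thr}(i)}
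Start with the $j$-fold repetition encoder, and let $y_i$ be the OR of the $j$ outputs belonging to $m_i$, computed by the decoder. The pairs $(m_i,y_i)$ are i.i.d., with $H(m_i\mid y_i)=J(p^{Dj})$. Fix a small $\delta>0$. By the Slepian--Wolf theorem \cite{SW}, there is a function $\sigma(m)$ of $\lceil(J(p^{Dj})+\delta)k\rceil$ bits such that $m$ can be recovered from $(\sigma(m),y)$ with vanishing error.

By the channel coding theorem, $\sigma(m)$ can be sent with vanishing maximal error over the Z-channel with survival probability $\theta$, using
\[
n_1=\frac{J(p^{Dj})+\delta}{Z(\theta)-\delta}\,k+O(1)
\]
bits. Each of these bits is a Boolean function of $m$. Realize it as an output by its own formula from Lemma~\ref{lem:sim}, with $\eta=n_1^{-2}$. Given $m$, these outputs are independent of each other and of $y$. Their joint law is within total variation distance $1/n_1$ of that of the Z-channel output. Hence $P_e\to0$ with $n=jk+n_1$. Letting $\delta\to0$ completes the proof.

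\subsection{Proof of Theorem~\ref{thm:depth}(ii) (sketch)}
We encode short blocks of the message separately, at a rate close to capacity. A few blocks will be decoded wrongly. The circuit can find out which ones are at risk, because it can read both the message and its own outputs. It flags these blocks and replaces all other blocks by zeros. The resulting vector is very sparse, so $o(k)$ further outputs can describe it by group testing. A test is just an OR of slightly more than $\ln k$ bits, and an OR can be computed at the optimal depth.

\begin{lemma}[Fast OR]\label{lem:or}
Let $w=2^{h(h+1)/2}$ with $h\ge2$. There is a circuit of size $O(w)$ and depth $\log_\lambda w+O(h\ln h)$ that outputs a $(0,\beta/2)$-signal for the OR of $w$ given bits.
\end{lemma}

Everything before the tests has depth $o(\ln\ln k)$. The details are in Appendix~\ref{app:ach}.

\section{Further Error Models}\label{sec:further}
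The threshold is stable under two natural changes of the model.

\subsection{A Noisy Channel After the Encoder}
Suppose that $r$ is sent over a binary-input discrete memoryless channel $W$ of capacity $C(W)>0$. Positive rates are again achievable exactly when $p<p_c$. Indeed, \eqref{eq:c2} also holds for randomized decoders, so it still applies. Conversely, the construction above with $j=0$ achieves the capacity of the Z-channel followed by $W$, and this capacity is positive.

Suppose in addition that the outputs feed no other gates but may have a larger fixed fan-in $D'$. The proof of \eqref{eq:c2} goes through with $nD'$ in place of $nD$, because only the first step of the backward walk in Appendix~\ref{app:conv} changes. For $p<p_c$, an OR of $D'$ copies of each formula raises the survival probability to $1-(1-s\theta)^{D'}$. Thus the capacity is zero for every $D'$ if $p\ge p_c$, and tends to the full Shannon capacity $C(W)$ as $D'\to\infty$ if $p<p_c$.

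\subsection{Edge-Erasures and Spurious Ones}
Suppose that each edge is stuck at $0$ with probability $p$, stuck at $1$ with probability $p'$, and open otherwise. The proof of \eqref{eq:c2} uses only that a faulty edge ignores its tail. So the capacity is zero when $p+p'\ge p_c$.

For every $p<p_c$, the capacity is positive when $p'$ is small enough. The three formulas in Lemma~\ref{lem:gad}(a),(b) have fixed size, so for small $p'$ their output probabilities change by at most $\alpha$. They then still output $(2\alpha,\beta/2)$-signals. By induction, as in Lemma~\ref{lem:sim}, every Boolean function has a formula that outputs such a signal. Take a code of positive rate and positive relative distance, and output a large constant number of independent signals for each code bit. Since $2\alpha<\beta/2$, thresholding recovers the code bits with independent errors of arbitrarily small probability, which the code corrects.

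\appendices

\section{Detailed Analysis of the Converse Bounds}\label{app:conv}
Here we prove Lemma~\ref{lem:conv}. Let $B$ be the erasure pattern. For fixed $B$, the value of a gate depends only on the inputs from which an open path reaches it.

\subsection{Counting Paths}
Fix $\ell\ge1$. An edge leaving an input is \emph{useful} if its head is joined to an output by an open path of at most $\ell-1$ edges, possibly none. Let $L_i$ be the number of useful edges leaving input $i$, and let $L=\sum_iL_i$. By the union bound,
\[
\E L\le\sum_\pi s^{|\pi|-1}=\sum_\pi D\lambda^{|\pi|-1}D^{-|\pi|},
\]
where $\pi$ ranges over the paths from an input to an output that have $|\pi|\le\ell$ edges.

Start at a given output and walk backwards, choosing an incoming edge uniformly at each step. The walk follows a path $\pi$ into that output with probability at least $D^{-|\pi|}$. These events are disjoint, because the walk stops at an input. Summing over the outputs gives $\sum_\pi D^{-|\pi|}\le n$, and therefore
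\begin{equation}\label{eq:EL}
\E L\le nD\mu^{\ell-1}.
\end{equation}

Call an input \emph{hidden} if all its useful edges are erased, and let $U$ be the number of hidden inputs. No open path of at most $\ell$ edges joins a hidden input to an output. The $L_i$ depend only on the edges between gates. Given the states of those edges, the inputs are hidden independently, with probabilities $p^{L_i}$.

\subsection{Proof of \eqref{eq:c1} and \eqref{eq:c2}}
Take $\ell=d$. Given $B$, the word $r$ does not depend on the hidden inputs, so the decoder is correct with probability at most $2^{-U}$. By convexity of $x\mapsto p^x$,
\[
1-P_e\le\E\prod_{i=1}^k\big(1-\tfrac12p^{L_i}\big)\le\E\exp\big(-\tfrac k2\,p^{L/k}\big).
\]
Since $L\le S$, this gives \eqref{eq:c1}. If $L\le(1-\delta)k\ln k/\ln(1/p)$, the last exponential is at most $e^{-k^\delta/2}$. Bounding the probability of the opposite event by \eqref{eq:EL} and Markov's inequality gives \eqref{eq:c2}.

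\subsection{Proof of \eqref{eq:c3}}
Call a node \emph{$\ell$-deep} if an open path of $\ell$ edges ends at it. We claim that this has probability at most $\theta_\ell$. For $\ell=0$ there is nothing to prove. For $\ell\ge1$ and each incoming edge, consider the event that the edge is open and its tail is $(\ell-1)$-deep. The two conditions are independent, so the event has probability at most $s\theta_{\ell-1}$. These events are increasing in the set of open edges. Harris's inequality \cite{Harris} says that decreasing events are positively correlated under a product measure. So none of them occurs with probability at least $(1-s\theta_{\ell-1})^D=1-\theta_\ell$, as claimed.

Let $V$ be the number of $\ell$-deep outputs. For fixed $B$, no other output depends on a hidden input. Hence, given $B$ and the inputs that are not hidden, $r$ carries at most $V$ bits about the $U$ hidden ones. By Jensen's inequality and \eqref{eq:EL},
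\begin{align*}
H(m\mid r)&\ge H(m\mid r,B)\ge\E U-\E V\\
&\ge k\,p^{D\mu^{\ell-1}n/k}-n\theta_\ell .
\end{align*}
Fano's inequality, $H(m\mid r)\le1+kP_e$, gives \eqref{eq:c3}.

\subsection{Proof of \eqref{eq:c4}}
Number the outputs in topological order. Let output $j$ compute the function $f_j$ of $D_j\ge1$ edges; constant outputs carry no information. Generate the erasures on these edges as follows. Draw a pattern conditioned on having an open edge, and let $u_j$ be the value that the gate would then take. With probability $p^{D_j}$, independently, erase all the edges instead, so that $r_j=f_j(0,\dots,0)$. Otherwise $r_j=u_j$.

This last choice is independent of $(m,r_1,\dots,r_{j-1},u_j)$. Up to relabeling, it passes $u_j$ through a Z-channel with survival probability $1-p^{D_j}\le1-p^D$. Thus
\[
I(m;r_j\mid r_1,\dots,r_{j-1})\le Z(1-p^D).
\]
Summing over $j$ and applying Fano's inequality gives \eqref{eq:c4}.

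\section{Detailed Analysis of the Constructions}\label{app:ach}
Throughout this appendix $\lambda>1$.

\subsection{Proof of Lemma~\ref{lem:gad}}
Put $K=4\lambda/\beta^2$ and $\alpha=1/(4K^3)$. Then $\alpha<\beta/4$. Feed two independent $(a,\beta/2)$-signals into one gate, and apply Lemma~\ref{lem:amp} to independent copies of the result. There are three cases.
\begin{itemize}
\item An AND of signals for $x$ and $y$ is an $(s^2a,s^2\beta^2/4)$-signal for $x\wedge y$. It is amplified to a $(Ka,\beta)$-signal.
\item An OR of signals for $x$ and $y$ is a $(2sa,s\beta/2)$-signal for $x\vee y$. It is also amplified to a $(Ka,\beta)$-signal, since $4\lambda/\beta\le K$.
\item An AND of two signals for $x$ is an $(s^2a^2,s^2\beta^2/4)$-signal for $x$. It is amplified to a $(Ka^2,\beta)$-signal. We call this operation \emph{squaring}.
\end{itemize}
Each of these formulas has constant depth and does not depend on $a$.

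For (b), apply the first or second operation with $a=2\alpha$, and then square. The first parameter becomes $K(2K\alpha)^2=\alpha$.

For (c), square $j$ times. Each step replaces $Ka$ by $(Ka)^2$, and initially $Ka=2K\alpha\le1/2$.

For (a), a NOT gate reading $x$ outputs a $(p,1)$-signal for $\neg x$. A binary tree of AND gates over $q$ such gates has $2q-2$ edges. It outputs a $(p^qs^{2q-2},s^{2q-2})$-signal, which is amplified to a $(\lambda p^q,\beta)$-signal. Choose $q$ so that $\lambda p^q\le\alpha$.

\subsection{Proof of Lemma~\ref{lem:sim}}
Write $f$ as an expression of depth $O(d)$ in $\wedge$ and $\vee$, with negations only on the variables. A variable or a constant is a $(0,1)$-signal for itself, and negated variables are covered by Lemma~\ref{lem:gad}(a). Apply Lemma~\ref{lem:gad}(b) recursively, using a fresh copy of the appropriate subformula at every leaf. This proves the first statement.

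For the second, use Lemma~\ref{lem:g}(b) to choose $t$ such that both $g^t(\beta)$ and $g^t(1)$ are within $\eta$ of $\theta$. By Lemma~\ref{lem:gad}(c), some formula outputs an $(\eta\lambda^{-t},\beta)$-signal for $f(x)$. Feed $D^t$ copies of it into a full OR tree of depth $t$. The output probability is at most $\eta$ if $f(x)=0$, and lies in $[g^t(\beta),g^t(1)]$ if $f(x)=1$.

\subsection{Proof of Lemma~\ref{lem:or}}
We first describe a \emph{basic formula} for $q\ge2$ bits. An OR tree of depth $d=\lceil\log_Dq\rceil$ outputs a $(0,s^d)$-signal for their OR. Lemma~\ref{lem:amp} turns this into a $(0,\beta)$-signal, at total depth at most
\[
d+d\log_\lambda(1/s)+1=d\log_\lambda D+1\le\log_\lambda q+O(1).
\]
The size is therefore $O(q^c)$, where $c=\log_\lambda D$.

To obtain linear size, we work in levels $j=0,\dots,h$. At level $j$ the bits are split into groups of $w_j=2^{j(j+1)/2}$. For $j\ge1$, each group is a union of $2^j$ groups of level $j-1$. A group has $N_j$ \emph{representatives}. At level $0$ the representative is the bit itself, so $N_0=1$. For $j\ge1$ we take $N_j=\lceil(j+1)/\beta\rceil$, and each representative is a separate basic formula on the $2^jN_{j-1}$ representatives of the subgroups. The output is one representative of level $h$.

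If all bits are $0$, every gate is $0$. Otherwise, follow the groups that contain a fixed bit equal to $1$. Given that the group of level $j-1$ has a representative equal to $1$, the group of level $j$ has none with probability at most $(1-\beta)^{N_j}\le e^{-j-1}$. Since $\sum_{j\ge1}e^{-j-1}<1/2$, the output is $1$ with probability at least $\beta/2$.

The depth is at most
\[
\sum_{j=1}^h\big(\log_\lambda(2^jN_{j-1})+O(1)\big)=\log_\lambda w+O(h\ln h).
\]
The size is $O\big(\sum_j(w/w_j)N_j(2^jN_{j-1})^c\big)=O(w)$, because $w_j$ grows faster than any exponential in $j$.

\subsection{Proof of Theorem~\ref{thm:depth}(ii)}
We use three known facts. The circuits in them are fault-free and have two-input gates.
\begin{enumerate}[(F1)]
\item For every $\rho>0$ there is $\delta>0$ with the following property. For every large $b$, some binary matrix $Q$ with $b$ columns, $\lceil\rho b\rceil$ rows and $O_\rho(1)$ ones per row has a kernel of minimum distance greater than $\delta b$ \cite{Gallager}.
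\item There are constants $A,\delta_1>0$ such that, for every large $u$, some binary code with $u$ message bits has length at most $Au$, relative distance at least $\delta_1$, and an encoding circuit of size $O(u)$ and depth $O(\ln u)$ \cite{Spielman}.
\item The number of ones among $b$ bits can be compared with a fixed number in size $O(b)$ and depth $O(\ln b)$ \cite{Wegener}.
\end{enumerate}

\subsubsection{Parameters}
Choose the following constants in order. Fix $R'$ with $R<R'<C$. Choose $\nu$ so that thresholding $\nu$ independent $(\alpha,\beta)$-signals for a bit recovers it with error at most $\delta_1/4$. Choose $\rho>0$ with
\begin{equation}\label{eq:slack}
1/R'+\nu A\rho<1/R,
\end{equation}
and take $\delta$ from (F1). Since $R'<C$, there is a fixed \emph{inner encoder} with $k_0$ inputs, at most $k_0/R'$ outputs, and a decoder of error probability at most $\delta/4$.

Let $k$ be large, and put
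\begin{gather*}
\kappa=\ln\ln k,\qquad b=k_0\lceil e^{\sqrt\kappa}\rceil,\\
\gamma=s^2\beta^2/2,\qquad T=\lceil(24/\gamma)\ln k\rceil .
\end{gather*}
Let $h$ be the least integer such that $w=2^{h(h+1)/2}\ge\kappa\ln k$. Then
\[
h=O(\sqrt\kappa),\qquad \ln w=\kappa+O(\sqrt\kappa),\qquad w\le(\ln k)^2 .
\]
Every fixed power of $\kappa$ is $o(b)$, and every fixed power of $b$ is $o(\ln k)$.

Let $M=\lceil k/(bw)\rceil$, so that $M>Tw$. We build an encoder for $k'=bwM=k+o(k)$ message bits, divided into $wM$ \emph{blocks} of $b$ bits.

\subsubsection{Encoding each block}
For a block $x=(x_1,\dots,x_b)$, use $b/k_0$ copies of the inner encoder. Also consider the codeword obtained by applying the code of (F2) to $Qx$. For each of its bits, create $\nu$ outputs that are independent $(\alpha,\beta)$-signals for that bit, using Lemma~\ref{lem:sim}. Each of these formulas has depth $O(\ln b)$, hence size $b^{O(1)}=o(\ln k)$.

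Define the \emph{flag} $F$ of the block to be $1$ if either of the following happens, and $0$ otherwise:
\begin{itemize}
\item more than a fraction $\delta/2$ of the inner copies are decoded wrongly;
\item at least a fraction $\delta_1/2$ of the codeword bits are wrong after thresholding.
\end{itemize}
If $F=0$, the decoder finds $Qx$ by nearest-codeword decoding. It then finds $x$ as the only word with this syndrome within distance $\delta b/2$ of the inner estimate.

The flags of different blocks are independent. The inner copies err independently, and so do the thresholded bits given $x$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:flag}
\Pr\{F=1\}\le e^{-\Omega(b)}\le(\ln k)^{-3}.
\end{equation}

\subsubsection{Computing the flag}
The flag is a function of $x$ and of the outputs just created, and further gates may read all of these nodes. By (F1)--(F3), it has a fault-free circuit of size $O(b)$ and depth $O(\ln b)$. At a constant cost, we may assume that this circuit consists of $\wedge$ and $\vee$ gates applied to variables, negated variables and constants.

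Replace each node of this circuit by a \emph{bundle} of $N=\lceil2\alpha^{-2}\ln k\rceil$ members. For a variable or a constant, all members are the node itself. For a negated variable, use $N$ copies of the formula of Lemma~\ref{lem:gad}(a). For a $\wedge$ or $\vee$ gate, use $N$ copies of the formula of Lemma~\ref{lem:gad}(b), and attach every leaf to an independent uniformly random member of the bundle of the appropriate argument. From now on, probabilities include this random wiring.

A bundle is \emph{good} if its fraction of ones is at least $\beta/2$ when the intended value is $1$, and at most $2\alpha$ when it is $0$. A random member of a good bundle is a $(2\alpha,\beta/2)$-signal. So, given the values of all earlier nodes, if the earlier bundles are good, the members of the next bundle are independent $(\alpha,\beta)$-signals. By Hoeffding's inequality, that bundle is bad with probability at most $e^{-2\alpha^2N}\le k^{-3}$. There are $O(k)$ bundles in all blocks together. Hence all are good, except with probability $O(k^{-2})$.

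\subsubsection{Masking the unflagged blocks}
For each block and each $t\in\{1,\dots,T\}$, attach a copy of the formula of Lemma~\ref{lem:gad}(c), with $j=\lceil\log_2(5\kappa)\rceil$, to independent random members of the bundle of $F$. Call its top gate $\tau_t$. This formula has depth $O(\ln\kappa)$ and size $\kappa^{O(1)}=o(b)$. If the bundle is good, the $\tau_t$ are independent $((\ln k)^{-3},\beta)$-signals for $F$.

Let $x_0$ be a constant gate with value $1$. For $0\le i\le b$, add an AND gate $z_{i,t}$ that reads $\tau_t$ and $x_i$. The remaining outputs will convey the bits
\[
\zeta_i=F\wedge x_i,\qquad 0\le i\le b,
\]
of every block. These bits suffice for decoding. Indeed $\zeta_0=F$. If $F=0$, the block is decoded as above, and if $F=1$, then $x_i=\zeta_i$.

\subsubsection{Testing}
We use a standard design from group testing, in the spirit of \cite{KS}. Index the blocks by $\{0,\dots,w-1\}\times\mathbb Z_M$. For $1\le t\le T$ and $v\in\mathbb Z_M$, the \emph{pool} $(t,v)$ consists of the $w$ blocks $(u,v+tu)$, $0\le u<w$. Each block lies in exactly one pool for each $t$. Two distinct blocks share at most one pool, because $0<|(t-t')(u-u')|<M$ whenever $t\ne t'$ and $u\ne u'$.

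For each pool $(t,v)$ and each $i\in\{0,\dots,b\}$, create one output, called a \emph{test}, by applying the circuit of Lemma~\ref{lem:or} to the gates $z_{i,t}$ of the $w$ blocks of the pool. Each bit $\zeta_i$ of each block thus has $T$ tests. The decoder declares $\zeta_i=1$ if at least $\gamma T/2$ of them equal $1$.

\subsubsection{Error probability}
Fix a block, and call one of its pools \emph{contaminated} if the pool contains another block with flag $1$. By \eqref{eq:flag}, this has probability at most $w(\ln k)^{-3}\le1/\ln k$. The $T$ pools are disjoint apart from the fixed block, so they are contaminated independently. The probability that at least $\gamma T/4$ of them are contaminated is at most
\begin{equation}\label{eq:tail}
2^T(\ln k)^{-\gamma T/4}\le k^{-3}.
\end{equation}
Thus, except with probability $O(k^{-2})$, all bundles are good and every block has fewer than $\gamma T/4$ contaminated pools. Condition on any values of the message, the block outputs and the bundles for which this holds. The $T$ tests of a bit $\zeta_i$ are then independent, since they belong to different values of $t$.

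If $\zeta_i=1$, then $z_{i,t}=1$ with probability at least $s^2\beta$, so each test is $1$ with probability at least $\gamma$. By the Chernoff bound, the decoder misses this bit with probability at most $e^{-\gamma T/8}\le k^{-3}$.

If $\zeta_i=0$, then either $x_i=0$, in which case $z_{i,t}$ is a hard zero, or the block has flag $0$. In both cases, the test of an uncontaminated pool can be $1$ only if $\tau_t=1$ in some block of that pool with flag $0$. This has probability at most $w(\ln k)^{-3}\le1/\ln k$. A wrong decision requires at least $\gamma T/4$ such tests, and its probability is again bounded by \eqref{eq:tail}.

A union bound over the at most $2k'$ bits $\zeta_i$ gives $P_e=O(k^{-2})$. By averaging, we can fix the random wiring, and replace the $k'-k$ surplus inputs by constants, without increasing $P_e$.

\subsubsection{Rate and complexity}
There are $TM(b+1)=O(Tk/w)=o(k)$ tests. Hence
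\[
n\le(1/R'+\nu A\rho+o(1))\,k\le k/R
\]
by \eqref{eq:slack}.

The block encoders have total size $o(k\ln k)$. The bundles have total size $O(kN)$. The formulas for the $\tau_t$, the gates $z_{i,t}$ and the tests each have total size $O(kT)$. So the size is $O(k\ln k)$.

The depth before the tests is $O(\ln b+\ln\kappa)=O(\sqrt\kappa)$. By Lemma~\ref{lem:or}, the total depth is at most
\[
\log_\lambda w+O(\sqrt\kappa\,\ln\kappa)=(1+o(1))\log_\lambda\ln k .
\]
Finally, exhaustive search decodes a block in time $2^{O(b)}=k^{o(1)}$, and counting the tests takes $O(kT)$ steps. The proof is complete.

\section{Some Supporting Mathematical Results}\label{app:supp}
\subsection{Iterates of $g$}

\begin{lemma}\label{lem:g}
Let $\varepsilon=\lambda-1>0$.
\begin{enumerate}[(a)]
\item $g^t(a)\le\lambda^ta$. If $\lambda^ta\ge1$, then $g^t(a)\ge\beta$.
\item $g^t(a)\to\theta$ for every $a\in(0,1]$, and $\theta\ge\varepsilon/\lambda$. If $p\le1/4$, then $\theta\ge1-p$.
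\item $\theta_\ell\le2D^2\max\{\varepsilon,1/\ell\}$ for every $\ell\ge1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have
\begin{equation}\label{eq:gb}
\lambda a\ge g(a)\ge1-e^{-\lambda a}\ge\frac{\lambda a}{1+\lambda a}.
\end{equation}
The upper bound gives the first part of (a). The lower bound says that $1/g(a)\le1+1/(\lambda a)$. Iterating,
\[
\frac1{g^t(a)}\le\frac{\lambda}{\lambda-1}+\frac1{\lambda^ta},
\]
and this is at most $1/\beta$ when $\lambda^ta\ge1$.

For (b), $g$ is increasing and strictly concave, with $g(0)=0$, $g'(0)>1$ and $g(1)<1$. So $\theta$ is its only positive fixed point, $g(a)>a$ on $(0,\theta)$, and $g(a)<a$ on $(\theta,1]$. Convergence follows. By \eqref{eq:gb}, $g(a)\ge a$ at $a=\varepsilon/\lambda$. If $p\le1/4$, the same holds at $a=1-p$, because $1-g(1-p)=(1-s^2)^D\le(2p)^2\le p$.

For (c), the union bound gives
\[
1-(1-y)^D\le1-(1-y)^2+(D-2)y=Dy-y^2
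\]
for $y\in[0,1]$. Since $s>1/D$, it follows that $g(a)\le a+\varepsilon a-a^2/D^2$. Suppose that $\theta_\ell>2D^2\varepsilon$. For every $t<\ell$ we have $\theta_t\ge\theta_\ell$, so $\theta_{t+1}\le\theta_t-\theta_t^2/(2D^2)$. This implies $1/\theta_{t+1}\ge1/\theta_t+1/(2D^2)$, and hence $\theta_\ell\le2D^2/\ell$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:asym}}
Here the implied constants depend only on $D$. As $\xi\to0$, the definitions give
\begin{equation}\label{eq:JZ}
J(\xi)\sim1-Z(1-\xi)\sim\tfrac12\,\xi\log_2(1/\xi).
\end{equation}
As $p\to0$, Lemma~\ref{lem:g}(b) gives $Z(\theta)\to1$. So \eqref{eq:bounds} with $j=1$, together with \eqref{eq:JZ} for $\xi=p^D$, proves \eqref{eq:small}.

Now let $p\uparrow p_c$. Put $\varepsilon=\lambda-1=D(p_c-p)$ and $\Lambda=\ln(1/\varepsilon)$. Since $(1-t)^{(1-t)/t}\ge1/e$, and $\log_2(1+y)\ge y$ on $[0,1]$, we have $Z(\theta)\ge\theta/e\ge\varepsilon/(e\lambda)$. Take
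\[
j=\left\lceil\frac{\Lambda+2\ln\Lambda}{D\ln(1/p)}\right\rceil .
\]
Then $p^{Dj}\le\varepsilon/\Lambda^2$, so $J(p^{Dj})=O(\varepsilon/\Lambda)$ by \eqref{eq:JZ}. The lower bound in \eqref{eq:bounds} gives
\begin{equation}\label{eq:up}
\frac1C\le j+o(1)=(1+o(1))\frac{\Lambda}{D\ln(1/p)} .
\end{equation}

For the other direction, take $\ell=\lceil1/(\varepsilon\Lambda)\rceil$ in \eqref{eq:implicit}. Then $\lambda^{\ell-1}\le e^{1/\Lambda}$, and $\theta_\ell\le2D^2\varepsilon\Lambda$ by Lemma~\ref{lem:g}(c). Taking logarithms in \eqref{eq:implicit}, and using $1/C=O(\Lambda)$ from \eqref{eq:up}, we obtain
\[
\frac{De^{1/\Lambda}\ln(1/p)}{C}\ge\ln\frac{C}{\theta_\ell}\ge\Lambda-O(\ln\Lambda).
\]
Together with \eqref{eq:up}, this gives $C\sim D\ln(1/p_c)/\Lambda$, which is \eqref{eq:crit}.

\end{document}
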